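# Reversal of Schlögl fronts by nonlocal time-delayed feedback controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traveling fronts of the Schlögl model with reaction term $u(u-a)(u-1)$, $0<a<1/2$, are studied on the real line under Pyragas type feedback with distributed delay. The gain and the maximal delay are unrestricted, but the feedback must leave both phases linearly stable. The question is whether the controller can make the metastable phase invade the stable one. For nonnegative kernels, this is possible if and only if $a>(3\sqrt3-5)/2$. Above this threshold, every nonzero velocity is attained by a spectrally stable front. At and below it, exactly the velocities in the uncontrolled direction are attained. Step kernels suffice for reversal if $a\ge1/4$. For kernels that change sign, reversal remains impossible for sufficiently small $a$, but the exact threshold is not determined.

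## 1 Introduction

This paper is concerned with the direction in which a controlled front of the Schlögl model can travel. The controller adds to the equation the forcing

$$\kappa\Big(\int_0^T g(\tau)\,u(x,t-\tau)\,d\tau-u(x,t)\Big),\qquad \int_0^Tg(\tau)\,d\tau=1. \tag{1.1}$$

Nestler, Schöll and Tröltzsch [13] regard the gain $\kappa$ and the kernel $g\ge0$ as design variables. Their first two numerical examples, posed on a bounded interval, aim at a slower front and at a front that comes to rest. We take the next step and ask whether the front can be made to run backwards.

The forcing (1.1) vanishes on stationary states, so it cannot tilt the double-well potential. A reversed front must draw its energy from the delay. The same delay also feeds energy into small perturbations of the two phases, and these should stay stable.

Our goal is to decide when the two requirements are compatible. We work on the real line, with fronts of fixed shape and with $R(u)=u(u-a)(u-1)$, $0<a<1/2$. Among all gains and all nonnegative kernels of any finite length, a controller that reverses the front and keeps both phases linearly stable exists if and only if

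$$a>a_*:=\frac{3\sqrt3-5}{2}=0.098\ldots$$

Theorem 4.7 determines all attainable velocities. For $a\ge1/4$, which includes the data of [13], a step kernel is enough (Theorem 5.1). If $a$ is small enough, even kernels of changing sign fail (Theorem 6.2).

Fronts can be steered by open-loop forcing [11]. For the feedback (1.1), the simulations in [10] show accelerated and decelerated fronts, and also reflected fronts in a regime where one phase is unstable. Mielke and Reichelt [12] construct fronts by comparison principles for positive memory terms, which corresponds to $\kappa\ge0$ and $g\ge0$. Signed kernels are optimized in [2].

The closest earlier work concerns the FitzHugh–Nagumo system, to which the model reduces for $\kappa<0$ and an exponential kernel on $(0,\infty)$. Its fronts in both directions are well understood [14, 16, 4, 7]. Our construction borrows their mechanism, a fast jump followed by slow recovery. For exponential kernels, existence above $a_*$ is essentially a reformulation of that theory.

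The main new point is the converse: no other nonnegative kernel does better, however large the gain. It rests on an energy estimate that uses no property of the controller except the sign of the kernel and the stability of the phases.

## 2 Three classes of feedback controllers

The feedback equation is

$$\partial_tu-\partial_x^2u+R(u)=\kappa\Big(\int_0^Tg(\tau)u(x,t-\tau)\,d\tau-u(x,t)\Big),\qquad x\in\mathbb R. \tag{2.1}$$

**Assumptions.** We take $R(u)=u(u-a)(u-1)$ with $0<a<1/2$. Every unbalanced bistable cubic can be brought to this form. A *controller* is a pair $(\kappa,g)$ with $\kappa\in\mathbb R$, $g\in L^\infty(0,T)$ and $\int g=1$. The finite number $T$ may depend on the controller. We distinguish *signed kernels*, with no further restriction, *nonnegative kernels*, and the *step kernels* $g=(t_2-t_1)^{-1}\mathbf 1_{[t_1,t_2]}$ of [13].

Let $\hat g$ be the Laplace transform of $g$ and put

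$$p(\lambda)=\lambda+\kappa\,(1-\hat g(\lambda)).$$

Reading $e^{-\tau\partial}$ as a shift, we write (2.1) as $p(\partial_t)u-\partial_x^2u+R(u)=0$. A perturbation $e^{\lambda t+isx}$ of a phase $A\in\{0,1\}$ obeys $p(\lambda)+s^2+R'(A)=0$. Since $R'(0)=a<1-a=R'(1)$, linear stability of both phases is the following condition.

**Definition 2.1.** A controller is *admissible* if $p(\lambda)\notin(-\infty,-a]$ whenever $\operatorname{Re}\lambda\ge0$.

A *front* of velocity $v$ is a solution $U(x-vt)$ with $U\in C^2(\mathbb R)$, $U(-\infty)=1$ and $U(+\infty)=0$. Monotonicity is not required. Without control, $v=(1-2a)/\sqrt2>0$. The front is *reversed* if $v<0$.

**Remark 2.2.** No controller has a front with $v=0$. Its profile would solve $U''=R(U)$, which forces $\int_0^1R=0$, whereas $\int_0^1R=(2a-1)/12$.

For a moving front, we set $c=|v|$ and reflect $x$ if $v>0$. Then $u=U(\xi)$ with $\xi=x+ct$, and $U$ solves the retarded equation

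$$U''=p(c\partial)U+R(U) \tag{2.2}$$

with $U(-\infty)=A$ and $U(+\infty)=1-A$. Here $A$ is the invaded phase, so reversal means $A=1$. Perturbations $e^{c\mu t}\phi(\xi)$ lead to the operators

$$\mathcal L(\mu)=-\partial^2+p\big(c(\mu+\partial)\big)+R'(U):\ H^2(\mathbb R)\to L^2(\mathbb R).$$

We call the front *spectrally stable* if the controller is admissible, $\mathcal L(\mu)$ is injective for $\operatorname{Re}\mu\ge0$, $\mu\ne0$, and zero is a simple eigenvalue. The last condition means that $U'$ spans $\ker\mathcal L(0)$ and $\mathcal L'(0)U'$ is not in the range of $\mathcal L(0)$. Nonlinear stability is not discussed.

## 3 An energy estimate for the feedback equation

In this section, we fix $\alpha>0$ and a controller with

$$p(\lambda)\notin(-\infty,-\alpha]\qquad\text{for }\operatorname{Re}\lambda\ge0. \tag{3.1}$$

We need the Poisson formula in the following form. If $Y$ is holomorphic near the closed right half-plane, real on the real axis and $O(|\lambda|^{1/2})$ at infinity, then

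$$Y(\lambda)=\frac2\pi\int_0^\infty\frac{\lambda}{\lambda^2+s^2}\operatorname{Re}Y(is)\,ds,\qquad\operatorname{Re}\lambda>0. \tag{3.2}$$

It follows by integrating $2\lambda Y(\zeta)/(\zeta^2-\lambda^2)$ around large half-discs.

First, we turn (3.1) into a family of linear inequalities, in the spirit of Bode's integral relations [1]. As usual, $\operatorname{Si}(z)=\int_0^z s^{-1}\sin s\,ds$.

**Lemma 3.1.** *For every $\varrho>0$,*

$$-\frac{2\kappa}\pi\int_0^Tg(\tau)\operatorname{Si}(\varrho\tau)\,d\tau\le\alpha+\frac{2\varrho}\pi.$$

*Proof.* By (3.1), the principal root $Y=\sqrt{p+\alpha}$ is holomorphic and has positive real part. Hence (3.2) represents it with a positive density. For $\lambda=\varrho e^{i\theta}$ and $s,s'\neq\varrho$, the substitution $\zeta=\lambda^2$ gives

$$\int_{-\pi/2}^{\pi/2}\frac{\lambda^2\,d\theta}{(\lambda^2+s^2)(\lambda^2+s'^2)}=\frac1{2i}\oint_{|\zeta|=\varrho^2}\frac{d\zeta}{(\zeta+s^2)(\zeta+s'^2)}.$$

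This equals $\pi/|s^2-s'^2|$ if $\varrho$ lies between $s$ and $s'$, and zero otherwise. Squaring (3.2), we therefore obtain

$$\int_{-\pi/2}^{\pi/2}\big(p(\varrho e^{i\theta})+\alpha\big)\,d\theta\ge0.$$

Fubini's theorem applies because, on the arc, the integral of the modulus in (3.2) is $O(1+|\ln\cos\theta|)$.

The mean value of $\lambda$ on the arc is $2\varrho/\pi$. By Cauchy's theorem, that of $1-e^{-\lambda\tau}$ is

$$\frac1{\pi i}\int_{-i\varrho}^{i\varrho}\frac{1-e^{-\lambda\tau}}{\lambda}\,d\lambda=\frac2\pi\operatorname{Si}(\varrho\tau).$$

Inserting these values proves the claim. $\square$

Next, for a probability density $m\in L^2(\mathbb R)$, we estimate

$$K_m(\tau)=\iint_{|t-s|\le\tau}m(t)m(s)\,ds\,dt.$$

The proof adapts the rearrangement and splitting argument of Carlen and Loss for Nash's inequality [3].

**Lemma 3.2.** *Let $\omega=\frac{4\pi}3\|m\|_{L^2}^2$. If $0\le\omega\tau\le\pi$, then*

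$$K_m(\tau)\le\frac1\pi\Big(\omega\tau+\frac12\sin\omega\tau\Big).$$

*Proof.* By dilation we may assume $\omega=1$. Passing to the symmetric decreasing rearrangement preserves the norms of $m$ and, by Riesz's inequality [9, Ch. 3], does not decrease $K_m$. Thus let $m$ be even and nonincreasing on $(0,\infty)$. Define

$$B(m_1,m_2)=\iint_{|t-s|\le\tau}m_1(t)m_2(s)\,ds\,dt-2\sin\tau\int m_1m_2\,dt,\qquad b=\frac{\tau-\sin\tau}\pi.$$

Split $m=m_1+m_2$ with $m_2=\min\{m,m(\pi)\}$, and let $M_j=\int m_j$. Then $m_1$ is supported in $[-\pi,\pi]$, and $2\pi m(\pi)\le M_2$.

Regarding $m_1$ as a function on $\mathbb R/2\pi\mathbb Z$ can only increase its double integral. On this circle, convolution with $\mathbf 1_{[-\tau,\tau]}$ has the eigenvalue $2\tau$ on constants. Its other eigenvalues are $2\sin(n\tau)/n\le2\sin\tau$. Hence $B(m_1,m_1)\le bM_1^2$.

Since $m_2\le m(\pi)$, with equality where $m_1>0$, we also have

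$$B(m_1,m_2)\le2\pi b\,m(\pi)M_1\le bM_1M_2,\qquad B(m_2,m_2)\le2\pi b\,\|m_2\|_{L^2}^2\le bM_2^2.$$

Adding gives $B(m,m)\le b$. As $\|m\|^2_{L^2}=3/(4\pi)$, this is the assertion. $\square$

To connect the two lemmas, we need an average of sine integrals that dominates this bound and has the same slope at zero. Let $\Pi(s)=(1+\pi s^2)e^{-\pi s^2}$. Then $-\Pi'$ is a probability density on $(0,\infty)$ with mean $3/4$. Put

$$\Theta(\tau)=-\frac2\pi\int_0^\infty\operatorname{Si}(s\tau)\,\Pi'(s)\,ds.$$

**Lemma 3.3.** *We have $\Theta(\tau)\ge\frac1\pi(\tau+\frac12\sin\tau)$ on $[0,\pi]$, and $\Theta\ge1$ on $[\pi,\infty)$.*

*Proof.* Clearly $\Theta(0)=0$ and $\Theta(\infty)=1$. With $y=\tau^2/(4\pi)$,

$$\Theta'(\tau)=\frac2\pi\int_0^\infty\Pi(s)\cos(s\tau)\,ds=\frac1{2\pi}(3-2y)e^{-y}.$$

For $\tau\le\pi$, the cubic Taylor polynomial of $e^{-y}$ yields $(3-2y)e^{-y}\ge3-5y+\frac72y^2-\frac32y^3$. We integrate this inequality and bound $\sin\tau$ above by its Taylor polynomial of degree nine. With $z=\tau^2$, the result is

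$$\begin{aligned}\frac{2\pi\Theta(\tau)-2\tau-\sin\tau}{\tau^3}&\ge\Big(\frac16-\frac5{12\pi}\Big)-\Big(\frac1{120}-\frac7{160\pi^2}\Big)z+\Big(\frac1{5040}-\frac3{896\pi^3}\Big)z^2-\frac{z^3}{362880}\\&\ge10^{-4}\,(340-39.1z+0.9z^2-0.028z^3).\end{aligned}$$

The last bracket decreases on $[0,10]$ and equals $11$ at $z=10$. This proves the first claim, and in particular $\Theta(\pi)\ge1$. The second follows because $\Theta$ increases up to $\sqrt{6\pi}$ and then decreases to $1$. $\square$

**Theorem 3.4 (Energy estimate).** *Assume (3.1) and $g\ge0$. If $y\in C^1(-\infty,0]$ is monotone, $y(-\infty)=0$ and $y'\in L^2$, then*

$$\int_{-\infty}^0y'\,p(\partial)y\,dt\ge-\frac\alpha2\,y(0)^2.$$

*Proof.* We may assume $y(0)=1$. Then $m=y'\mathbf 1_{(-\infty,0]}$ is a probability density, and the integral equals

$$\|m\|_{L^2}^2+\frac\kappa2\int_0^Tg(\tau)K_m(\tau)\,d\tau.$$

This is positive for $\kappa\ge0$, so let $\kappa<0$. Lemmas 3.2 and 3.3, together with $K_m\le1$, give $K_m(\tau)\le\Theta(\omega\tau)$ for all $\tau$. We apply Lemma 3.1 with $\varrho=\omega s$ and integrate against $-\Pi'(s)\,ds$:

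$$-\kappa\int_0^TgK_m\,d\tau\le-\kappa\int_0^Tg(\tau)\Theta(\omega\tau)\,d\tau\le\alpha+\frac{3\omega}{2\pi}=\alpha+2\|m\|_{L^2}^2.$$

The claim follows. $\square$

## 4 Analysis of the design problem for nonnegative kernels

### 4.1 The leading edge of a front

The energy estimate requires monotonicity. The next lemma provides it near $-\infty$. It holds for signed kernels as well.

**Lemma 4.1.** *Let the controller be admissible and $c>0$.*

*(i) For $b\ge a$, the function $z^2-p(cz)-b$ has exactly one zero $\nu_b$ with $\operatorname{Re}z\ge0$. It is simple, real and positive.*

*(ii) If a nonconstant solution of (2.2) tends to $A\in\{0,1\}$ at $-\infty$, then $U'/(U-A)\to\nu_{R'(A)}$ there. Every front converges exponentially at both ends, together with its derivatives.*

*Proof.* (i) Admissibility excludes zeros on the imaginary axis. The zeros in the right half-plane are bounded locally uniformly in $b$, so their number does not depend on $b$. For large $b$, comparison with $z^2-cz-b$ by Rouché's theorem shows that this number is one. The zero is real by symmetry.

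(ii) By (i), both phases are hyperbolic equilibria of the retarded system for $(U,U')$, each with one unstable direction. Where $U$ converges to a phase, the equation and interpolation give $U'\to0$.

By the saddle point theorem [8, Ch. 10], such solutions lie on the local stable or unstable manifold and converge exponentially. The unstable manifold is a curve tangent to the eigenfunction $(1,\nu)e^{\nu\xi}$, where $\nu=\nu_{R'(A)}$. By forward uniqueness, the segments of a nonconstant solution differ from the equilibrium near $-\infty$. Tangency then gives the limit. $\square$

### 4.2 Nonexistence of reversed fronts

Define

$$k_*=1-a-\tfrac29(2-a)^2=\tfrac19(1+a)(1-2a).$$

The inequality $k_*<a$ is equivalent to $2a^2+10a-1>0$, that is, to $a>a_*$.

**Theorem 4.2.** *Let $a\le a_*$ and $c>0$, and let the controller be admissible with $g\ge0$. Then $U\equiv1$ is the only bounded solution of (2.2) with $U(-\infty)=1$. In particular, there is no reversed front.*

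*Proof.* On the closed right half-plane, $|p(\lambda)|\to\infty$ as $|\lambda|\to\infty$. The image of this half-plane is therefore closed, and (3.1) holds with some $\alpha\in(0,a)$.

Suppose $U\not\equiv1$ and put $w=1-U$. Then

$$w''=p(c\partial)w+(1-a)w-(2-a)w^2+w^3. \tag{4.1}$$

By Lemma 4.1, there is a maximal interval $(-\infty,\xi_1)$ on which $w'\ne0$. We multiply (4.1) by $w'$ and integrate up to $\xi<\xi_1$. Theorem 3.4, applied to $y(t)=w(\xi+ct)$, gives

$$\begin{aligned}w'^2&\ge(1-a-\alpha)w^2-\tfrac23(2-a)w^3+\tfrac12w^4\\&=(k_*-\alpha)w^2+\tfrac12w^2\big(w-\tfrac23(2-a)\big)^2.\end{aligned}$$

Since $k_*\ge a>\alpha$ and $|w|$ increases, $w'$ cannot vanish at $\xi_1$. Hence $\xi_1=\infty$ and $|w|$ grows exponentially, a contradiction. $\square$

The theorem also excludes pulses and wave trains of fixed profile that invade the phase $1$.

### 4.3 Construction of fronts

We treat both directions together. Let either $A=0$ and $k=0$, or $A=1$ and $k_*<k<a$. Put $f(u)=R(u)-ku$. The cubic $f+kA$ has three simple zeros. One outer zero is $A$, and we call the other one $r$. The classical hyperbolic tangent front $U_0$ solves

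$$U_0''=\gamma_0U_0'+f(U_0)+kA,\qquad U_0(-\infty)=A,\quad U_0(+\infty)=r.$$

For $A=0$, we have $r=1$ and $\gamma_0=(1-2a)/\sqrt2$. For $A=1$, the factorization $f(u)+k=(u-1)(u^2-au-k)$ gives

$$r=\frac{a-\sqrt{a^2+4k}}2,\qquad\gamma_0=\frac{3\sqrt{a^2+4k}-(2-a)}{2\sqrt2}. \tag{4.2}$$

In both cases $\gamma_0>0$. In the second, $\gamma_0\downarrow0$ as $k\downarrow k_*$.

A long delay will carry the solution from $r$ to $1-A$. Its shape is a probability density $G$ of bounded variation with compact support in $[0,\infty)$. We require the following.

**(H1)** $\inf_{\operatorname{Re}z\ge0}\big(a-k+k\operatorname{Re}\hat G(z)\big)>0$.

**(H2)** The equation $f(S)+k\,G*S=0$ on $\mathbb R$ has a solution that equals $A$ on $(-\infty,0)$, is Lipschitz on $[0,\infty)$, and satisfies $S(0)=r$, $S(+\infty)=1-A$ and $\inf f'(S)>0$.

For $A=0$, any $G$ will do, with $S=\mathbf 1_{[0,\infty)}$.

A short delay will adjust the speed. For small $\varepsilon>0$ and $\gamma$ near $\gamma_0$, let

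$$D(z)=\frac1{2\varepsilon^2}\int_0^{2\varepsilon}(1-e^{-zs})\,ds,\qquad Q(z)=cz-(c-\gamma)D(z),\qquad P(z)=Q(z)-k+k\hat G(z/\varepsilon).$$

Here either $c>0$ is prescribed, or $c=\gamma$. We have $P(z)=p(cz)$ for the controller given by

$$\kappa=-k-\frac{c-\gamma}\varepsilon,\qquad-\kappa g(\tau)=k\,c\varepsilon\,G(c\varepsilon\tau)+\frac{c\,(c-\gamma)}{2\varepsilon^2}\mathbf 1_{[0,2\varepsilon/c]}(\tau). \tag{4.3}$$

We only use it when $c\ge\gamma$ or $k=0$. Then $g\ge0$, with $g$ arbitrary if $\kappa=0$. Below, $C$ and $\delta$ denote positive constants independent of $\varepsilon$.

**Lemma 4.3.** *Assume (H1). For small $\varepsilon$, the controller (4.3) is admissible. Moreover, for $\operatorname{Re}\mu\ge0$ and $0\le\operatorname{Re}\zeta\le\gamma/2$, the function*

$$d(\mu,\zeta)=-\zeta^2+P(\mu+\zeta)+R'(A)$$

*has no zeros and satisfies $|d(\mu,\zeta)|\ge\delta(|\zeta|^2+|\mu|)-C$.*

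*Proof.* Let $\operatorname{Re}z\ge0$. Taylor's formula gives

$$|Q(z)-\gamma z|\le C\varepsilon|z|^2,\qquad|Q'(z)-\gamma|\le C\varepsilon|z|. \tag{4.4}$$

Furthermore, $|D(z)|\le|z|$, $\operatorname{Re}D(z)\ge0$ and $0\le\operatorname{Im}D(z)/\operatorname{Im}z\le1$. The last lower bound holds because a nonnegative nonincreasing function has a nonnegative sine transform. It follows that

$$|\operatorname{Im}Q|\ge\min\{c,\gamma\}|\operatorname{Im}z|,\qquad\operatorname{Re}Q\ge\min\{c,\gamma\}\operatorname{Re}z-|c-\gamma||\operatorname{Im}z|.$$

Hence $|Q(z)+\sigma|\ge\delta(|z|+\sigma)$ for all $\sigma\ge0$. Since $|P-Q|\le2k$, the choice $z=\mu+\zeta$, $\sigma=(\operatorname{Im}\zeta)^2$ gives the estimate for $d$.

Thus all zeros of $d$, and of $P+\sigma$ with $\sigma\ge a$, lie in a bounded set independent of $\varepsilon$. On this set both functions have positive real part for small $\varepsilon$, by (4.4), (H1) and $\operatorname{Re}(\gamma\zeta-\zeta^2)\ge0$. $\square$

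**Proposition 4.4.** *Assume (H1) and (H2). For small $\varepsilon$, there is $\gamma=\gamma_0+O(\varepsilon)$ such that (2.2), with the controller (4.3), has a solution $U$ from $A$ to $1-A$. As $\varepsilon\to0$, these solutions are uniformly bounded and converge to $U_0$ locally uniformly. Outside a fixed bounded interval, $f'(U)\ge\delta$.*

*Proof.* *Step 1: An approximate solution.* Write $G_\varepsilon(\xi)=\varepsilon G(\varepsilon\xi)$, $S_\varepsilon(\xi)=S(\varepsilon\xi)$ and $Z=(S_\varepsilon-r)\mathbf 1_{[0,\infty)}$. The Lipschitz constant of $Z$ is $O(\varepsilon)$. Let $\tilde Z$ be its convolution with a fixed mollifier, and put $\tilde U=U_0+\tilde Z$. Then $\tilde Z-Z$, $\tilde Z'$ and $\tilde Z''$ are $O(\varepsilon)$, and

$$|\tilde U-S_\varepsilon|\le C(\varepsilon+e^{-\delta|\xi|}). \tag{4.5}$$

Since $\|G_\varepsilon\|_\infty=O(\varepsilon)$, we obtain $kG_\varepsilon*\tilde U=-f(S_\varepsilon)+O(\varepsilon)$.

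Let $C_0^j$ be the space of $C^j$ functions whose derivatives of order at most $j$ vanish at infinity. We seek a zero of

$$\mathcal F(\phi,\gamma)=-U''+P(\partial)U+R(U)\in C_0^0,\qquad U=\tilde U+\phi,\quad\phi\in C_0^2,\quad\phi(0)=0.$$

Up to $O(\varepsilon)$, the residual $\mathcal F(0,\gamma_0)$ vanishes for $\xi<0$. For $\xi>0$, it equals

$$f(U_0+Z)-f(U_0)-f(r+Z)+f(r)=O(|U_0-r|\,|Z|)=O(\varepsilon).$$

The second derivatives of $\mathcal F$ are bounded near $(0,\gamma_0)$, uniformly in $\varepsilon$. Its first derivative at that point is, up to $O(\varepsilon)$,

$$(\phi,\gamma_1)\mapsto\mathcal A(\phi,\gamma_1)+kG_\varepsilon*\phi,\qquad\mathcal A(\phi,\gamma_1)=-\phi''+\gamma_0\phi'+f'(\tilde U)\phi+\gamma_1U_0'.$$

It suffices to show that this operator has a uniformly bounded inverse. The contraction principle then yields a zero at distance $O(\varepsilon)$, and all assertions follow.

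*Step 2: The local part.* By (4.5) and (H2), $f'(\tilde U)\ge\delta$ outside a fixed bounded interval $I$. Hence $\mathcal A$ is Fredholm of index zero, and the maximum principle gives

$$\|\phi\|_{C^2}\le C\big(\max\nolimits_I|\phi|+|\gamma_1|+\|\mathcal A(\phi,\gamma_1)\|_\infty\big).$$

Suppose that $\mathcal A$ is not bounded below uniformly as $\varepsilon\to0$. Then the Arzelà–Ascoli theorem produces a nonzero pair with $\phi$ bounded, $\phi(0)=0$ and

$$-\phi''+\gamma_0\phi'+f'(U_0)\phi+\gamma_1U_0'=0.$$

Testing with the exponentially decaying adjoint solution $e^{-\gamma_0\xi}U_0'$ gives $\gamma_1=0$. Then $\phi$ is a multiple of $U_0'$, and $\phi(0)=0$ forces $\phi=0$. This contradiction shows that $\mathcal A^{-1}$ exists and is uniformly bounded.

*Step 3: The memory term.* Let $(\phi,\gamma_1)=\mathcal A^{-1}F$ with $\|F\|_\infty\le1$, and put $W=1/f'(S_\varepsilon)$. Then

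$$\phi-WF=W(\phi'-\gamma_0\phi)'-W\big[(f'(\tilde U)-f'(S_\varepsilon))\phi+\gamma_1U_0'\big].$$

Convolution with $G_\varepsilon$ makes both terms $O(\varepsilon)$. For the second, this follows from (4.5). For the first, we integrate by parts and use that $s\mapsto G_\varepsilon(\xi-s)W(s)$ has total variation $O(\varepsilon)$.

After the substitution $y=\varepsilon\xi$, it remains to invert on $C_0^0$ the operator

$$F\mapsto F+k\,G*\big(F/f'(S)\big),$$

which does not depend on $\varepsilon$. We use the Paley–Wiener theorem [6, Ch. 2]: a kernel $K\in L^1(0,\infty)$ has a resolvent in $L^1(0,\infty)$ if $1+\hat K$ has no zero in the closed right half-plane. By (H1), it applies to $K=kG/f'(0)$ and to $K=kG/f'(1)$.

This gives a unique decaying solution on $(-\infty,0]$, where $S$ is constant. The Volterra equation continues it uniquely to $\mathbb R$. On a half-line $[y_0,\infty)$ with large $y_0$, the coefficient $f'(S)$ is close to $f'(1-A)$, and a Neumann series shows that the solution tends to zero. The operator is therefore bijective. $\square$

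### 4.4 Spectral stability

An exponential weight, as in [15], makes the local part of $\mathcal L$ self-adjoint. Here it also makes the long delay small.

**Proposition 4.5.** *For small $\varepsilon$, the front of Proposition 4.4 is spectrally stable.*

*Proof.* We have

$$\mathcal L(\mu)=d(\mu,\partial)+R'(U)-R'(A).$$

By Lemma 4.3 and Plancherel's theorem, all eigenvalues with $\operatorname{Re}\mu\ge0$ satisfy $|\mu|\le C$.

Suppose that $\mathcal L(\mu)\phi=F$ with $\phi\in H^2$ and $e^{-\gamma\xi/2}F\in L^2$. We claim that $e^{-\gamma\xi/2}\phi\in H^2$. Indeed, $R'(U)-R'(A)$ is bounded and $O(e^{\nu\xi})$ at $-\infty$ for some $\nu>0$. If $e^{-\eta\xi}\phi\in L^2$, then $d(\mu,\partial)\phi$ is square integrable with the weight $e^{-\eta'\xi}$, where $\eta'=\min\{\eta+\nu,\gamma/2\}$. Its two-sided Laplace transform can be divided by $d$ in the strip $0\le\operatorname{Re}\zeta\le\eta'$, by Lemma 4.3. Hence $e^{-\eta'\xi}\phi\in H^2$. Starting from $\eta=0$, we reach $\gamma/2$ in finitely many steps.

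Eigenfunctions and generalized eigenfunctions may thus be studied for

$$\tilde{\mathcal L}(\mu)=e^{-\gamma\xi/2}\mathcal L(\mu)e^{\gamma\xi/2}=H+\gamma\mu+\mathcal E(\mu),\qquad H=-\partial^2+\frac{\gamma^2}4+f'(U).$$

The symbol of $\mathcal E(\mu)$ is $Q(z)-\gamma z+k\hat G(z/\varepsilon)$ at $z=\mu+\gamma/2+is$. For $\operatorname{Re}z\ge\gamma/2$, the function $\hat G(z/\varepsilon)$ and its derivative are $O(\varepsilon)$. With (4.4), this shows that $\mathcal E(\mu)$ and $\mathcal E'(\mu)$ are $O(\varepsilon)$ from $H^2$ to $L^2$ for the relevant $\mu$.

Let $\psi_0$ be $e^{-\gamma\xi/2}U'$, normalized in $L^2$. It is bounded in $H^2$, and $H\psi_0=O(\varepsilon)$. If the front is not spectrally stable, there are such a $\mu$, a function $\psi\perp\psi_0$ and $\theta\in\mathbb C$ with $\|\psi\|_{L^2}+|\theta|=1$ and

$$\tilde{\mathcal L}(\mu)\psi+\theta\int_0^1\tilde{\mathcal L}'(t\mu)\psi_0\,dt=0.$$

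For an eigenfunction $\psi+\beta\psi_0$, take $\theta=\beta\mu$ and normalize. A generalized eigenfunction corresponds to $\mu=0$ and $\theta\neq0$.

The equation bounds $\psi$ in $H^2$, so that

$$(H+\gamma\mu)\psi+\gamma\theta\psi_0=O(\varepsilon)\quad\text{in }L^2.$$

Testing with $\psi_0$ gives $\theta=O(\varepsilon)$. Testing with $\psi$ gives $\langle H\psi,\psi\rangle\le C\varepsilon$. Consequently, the span of $\psi$ and $\psi_0$ contains a function $\chi$ with $\|\chi\|_{L^2}=1$, $\chi(0)=0$ and $\langle H\chi,\chi\rangle\le C\varepsilon$.

Assume that this happens along a sequence $\varepsilon\to0$, and let $\chi_0$ be a weak limit in $H^1$. Since $f'(U)>0$ outside a fixed interval, lower semicontinuity yields

$$\int_{\mathbb R}\big(|\chi_0'|^2+f'(U_0)|\chi_0|^2\big)\,d\xi\le-\frac{\gamma_0^2}4.$$

Hence $\chi_0\ne0$. As $\|\chi_0\|_{L^2}\le1$, the quadratic form of $-\partial^2+\gamma_0^2/4+f'(U_0)$ is nonpositive at $\chi_0$. This operator has the nowhere vanishing eigenfunction $e^{-\gamma_0\xi/2}U_0'$ with eigenvalue zero, which is therefore its ground state. Thus $\chi_0$ is a nonzero multiple of it, contrary to $\chi_0(0)=0$. $\square$

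### 4.5 The attainable velocities

It remains to satisfy (H1) and (H2) for $A=1$. Let $u_f\in(0,1)$ be the smaller zero of $f'$. For $V>-f(u_f)/k$, the equation $f(u)=-kV$ has a unique solution $u=\Lambda(V)<u_f$. The function $\Lambda$ is smooth and decreasing, with $\Lambda(0)=0$ and $\Lambda(1)=r>-1$. In terms of $V=G*S$, the equation in (H2) reads $S=\Lambda(V)$ on $[0,\infty)$, with $V(0)=1$.

**Lemma 4.6.** *Let $A=1$ and $k_*<k<a$. For large $L$, the density $G(y)=(1-e^{-L})^{-1}e^{-y}\mathbf 1_{[0,L]}(y)$ satisfies (H1) and (H2).*

*Proof.* Put $\vartheta=1/(e^L-1)$. Then $\hat G(z)=(1+\vartheta-\vartheta e^{-Lz})/(1+z)$ has real part at least $-\vartheta$. This gives (H1) for small $\vartheta$.

The equation for $V$ is

$$V'(y)=-V(y)+(1+\vartheta)\Lambda(V(y))-\vartheta S(y-L).$$

Since $V\Lambda(V)\le0$, it implies $|V|'\le-|V|+\vartheta|S(y-L)|$ almost everywhere.

Fix $0<\sigma<\min\{1,f(u_f)/k\}$. On $[-\sigma,1]$, we have $|\Lambda(V)|\le\min\{1,C|V|\}$. If $\vartheta<\sigma$, the solution cannot leave this interval. It is thus global and Lipschitz, and $\inf f'(S)>0$. Finally, $\limsup|V|\le\vartheta C\limsup|V|$, so $V$ and $S$ tend to zero if $\vartheta C<1$. $\square$

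The design problem for nonnegative kernels can now be solved.

**Theorem 4.7 (Attainable velocities).** *Let $0<a<1/2$. The set of velocities of fronts of (2.1), taken over all admissible controllers with $g\ge0$, is*

$$(0,\infty)\quad\text{if }a\le\frac{3\sqrt3-5}2,\qquad\qquad\mathbb R\setminus\{0\}\quad\text{if }a>\frac{3\sqrt3-5}2.$$

*Each of these velocities is attained by a spectrally stable front.*

*Proof.* Remark 2.2 and Theorem 4.2 exclude all other velocities. For $v>0$, apply Propositions 4.4 and 4.5 with $A=0$, $k=0$ and $c=v$.

Let $v<0$ and $a>a_*$. By (4.2), there is $k\in(k_*,a)$ with $\gamma_0<c:=|v|$. We apply the two propositions with $A=1$ and the density of Lemma 4.6. For small $\varepsilon$ we have $\gamma<c$, so the kernel (4.3) is nonnegative. $\square$

## 5 Discussion of step kernels

A step kernel makes the slow recovery overshoot the phase $0$. Our construction applies as long as the overshoot stays below $u_f$.

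**Theorem 5.1.** *Let $1/4\le a<1/2$, and let $k>k_*$ be sufficiently close to $k_*$. There are arbitrarily large $t_2$ such that the controller $\kappa=-k$, $g=t_2^{-1}\mathbf 1_{[0,t_2]}$ is admissible and has a spectrally stable reversed front. Its velocity is $-\gamma_0+O(1/t_2)$, with $\gamma_0$ from (4.2).*

*Proof.* Take $G=\mathbf 1_{[0,1]}$ and $c=\gamma$ in (4.3), so that $t_2=1/(\gamma\varepsilon)$. We show that (H1) and (H2) hold if

$$3k<a\qquad\text{and}\qquad\int_r^{u_f}\frac{f'(u)}{1-u}\,du>k. \tag{5.1}$$

Condition (H1) follows from $|\hat G|\le1$. For (H2), we have $V'(y)=S(y)-S(y-1)$. As long as the solution exists, $S\le1$, hence $V\le1$ and $S\ge r$.

On $[0,1]$, the equation becomes $f'(S)S'=k(1-S)$. Thus $S$ increases, and (5.1) gives $S(1)<u_f$. If $S$ later reached a level in $(S(1),u_f)$, then at the first such time $V'>0$ and so $S'<0$, which is impossible. Hence $S$ is global and Lipschitz, with values in $[r,S(1)]$.

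Let $s_\pm=\max\{0,\limsup_{y\to\infty}(\pm S)\}$. Since $f$ increases on $(-\infty,u_f]$ and $V$ is a moving average of $S$,

$$f(s_+)\le ks_-,\qquad f(-s_-)\ge-ks_+.$$

For $u\le0$, we have $f(u)\le(a-k)u$. On $[0,u_f]$, factorization gives $f'(u)\ge(a-k)(1-u/u_f)^2$, and hence $f(u)\ge(a-k)u/3$. Therefore $(a-k)s_+\le3ks_-$ and $(a-k)s_-\le ks_+$. As $a-k>2k$, we conclude that $s_\pm=0$. This proves (H2).

By continuity, it suffices to verify (5.1) at $k=k_*$. There $3k_*\le5/24<a$. The substitution $1-u=(2-a)s/3$ turns the integral into

$$\frac{(2-a)^2}9\int_{1+1/\sqrt3}^2\Big(3s-6+\frac2s\Big)ds=\frac{(2-a)^2}9\Big(\sqrt3-2+2\ln(3-\sqrt3)\Big).$$

The last bracket is $0.2068\ldots$ On the other hand, $9k_*/(2-a)^2$ decreases in $a$ and equals $10/49=0.2040\ldots$ at $a=1/4$. Propositions 4.4 and 4.5 complete the proof. $\square$

**Example 5.2 (The data of [13]).** For $a=1/4$, the uncontrolled velocity is about $0.354$, and $k_*=5/72$. For $k=0.07$, the integral in (5.1) is about $0.0708$. The gain $\kappa=-0.07$ and a suitable long step kernel therefore reverse the front, with velocity close to $-0.002$. Faster reversed fronts are provided by the kernels of Theorem 4.7.

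We do not know the exact threshold for step kernels. By Theorems 4.2 and 5.1, it lies between $a_*$ and $1/4$.

## 6 Admitting kernels that change sign

The proof of Theorem 3.4 uses $g\ge0$. For signed kernels, we use instead that admissibility alone makes the fundamental solution of the profile equation increasing. Fix an admissible controller and $c>0$.

**Lemma 6.1.** *For $\operatorname{Re}z>\nu_a$, the function $z/(z^2-p(cz)-a)$ is the Laplace transform of a function $h$ that is positive on $(0,\infty)$. Extend $h$ by zero to the negative half-line. For each $M\ge1$, there is $C_M\ge1$, depending only on $M$, such that*

$$h(s)\le\frac{C_M}\ell\int_t^{t+\ell}h(\tau)\,d\tau\qquad\text{if }t\ge0,\ \ell>0,\ t-M\ell\le s\le t. \tag{6.1}$$

*Proof.* Let $Y(z)=\sqrt{p(cz)+a}$. The given function equals

$$\frac12\Big(\frac1{z+Y}+\frac1{z-Y}\Big).$$

On the imaginary axis, the first fraction has positive real part and the second has negative real part. By Lemma 4.1, their only singularity in the closed right half-plane is a simple pole of the second at $\nu_a$. We remove it by subtracting $\beta z/(z^2-\nu_a^2)$ with a suitable real $\beta$. This term is purely imaginary on the axis. By (3.2), there are positive measures $\sigma_\pm$ with

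$$\frac1{z+Y}=\int_0^\infty\frac{z\,d\sigma_+(s)}{z^2+s^2},\qquad\frac1{z-Y}=\frac{\beta z}{z^2-\nu_a^2}-\int_0^\infty\frac{z\,d\sigma_-(s)}{z^2+s^2}.$$

Multiplying by $z$ and letting $z\to+\infty$, we find that $\sigma_+$ has mass $1$ and $\sigma_-$ has mass $\beta-1$. Hence $\beta\ge1$ and

$$2h(t)=\beta(\cosh\nu_at-1)+\int_0^\infty(1+\cos st)\,d\sigma_+(s)+\int_0^\infty(1-\cos st)\,d\sigma_-(s).$$

This proves positivity, and (6.1) can be checked for each term separately.

The first term is increasing. For the others, scaling and translation reduce the claim to $t=0$, $\ell=1$ and functions $y(\tau)=1+\cos(s\tau+\varphi)$. If $s\ge2\pi$, then $y\le2$ and $\int_0^1y\ge1/2$. If $0\le s\le2\pi$, then $y$ solves $y'''+s^2y'=0$. By compactness in $s$ and in the normalized initial data, all solutions of these equations satisfy $\max_{[-M,0]}|y|\le C_M\int_0^1|y|$. $\square$

**Theorem 6.2.** *There is $a_0>0$ such that, for $0<a\le a_0$, no admissible controller with a signed kernel has a reversed front.*

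*Proof.* Put $M=12C_1$ and $a_0=1/(160MC_M)$. Suppose that $U$ is a reversed front, and let $w=1-U$. Equation (4.1) reads

$$w''-p(c\partial)w-aw=N(w),\qquad N(w)=w\big[(1-w)^2-a(2-w)\big].$$

Since $a<1/10$, the function $N$ is negative on $(-\infty,0)$ and positive on $(0,\frac12]\cup[2,\infty)$. Moreover, $N\ge1/80$ on $[\frac14,\frac12]$ and $N\ge-a$ on $[0,\infty)$.

The function $z^2-p(cz)-a$ is negative at $0$ and positive at $\nu_{1-a}$, so $\nu_a<\nu_{1-a}$. By Lemma 4.1, we may take two-sided Laplace transforms in the strip between these numbers. This gives

$$w'=h*N(w).$$

If $w$ were negative near $-\infty$, it would decrease for all $\xi$, contrary to $w(+\infty)=1$. Hence $w$ is positive there and increases until it reaches $\frac12$. After a translation, $w(0)=\frac12$ and $w(-\ell)=\frac14$ with $\ell>0$. Define

$$X(\xi)=\int_{-\infty}^0h(\xi-s)N(w(s))\,ds>0.$$

For $\xi\le0$ we have $X=w'$, so $X(\xi_0)=1/(4\ell)$ for some $\xi_0\in[-\ell,0]$. Inequality (6.1), with the constant $C_1$ and the length $M\ell$, gives

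$$h(\xi_0-s)\le\frac{C_1}{M\ell}\int_0^{M\ell}h(\xi-s)\,d\xi\qquad\text{for }s\le0.$$

Integrating against $N(w(s))\,ds$, we obtain

$$\int_0^{M\ell}X\,d\xi\ge\frac M{4C_1}=3. \tag{6.2}$$

A second application of (6.1) shows that, for $\xi\ge0$,

$$a\int_0^{M\ell}h(\xi-s)\,ds\le aMC_M\int_{-\ell}^0h(\xi-s)\,ds\le80\,aMC_M\,X(\xi)\le\tfrac12X(\xi). \tag{6.3}$$

Let $\xi_1\in(0,\infty]$ be the first zero of $w'$. Since $N\ge-a$, inequality (6.3) gives $w'\ge X/2>0$ on $[0,\min\{\xi_1,M\ell\}]$. Thus $\xi_1>M\ell$, and $w(M\ell)\ge2$ by (6.2).

Between $M\ell$ and $\xi_1$ we then have $N(w)>0$, so the bound $w'\ge X/2$ persists. Therefore $\xi_1=\infty$ and $w\ge2$ for all large $\xi$. This contradicts $w(+\infty)=1$. $\square$

The existence of a threshold is thus not caused by the sign restriction on $g$. The constant $a_0$ has not been optimized, and we leave open whether signed kernels can reverse a front for some $a\le a_*$.
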